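# DINE: A Digit-by-Digit Newton Method with the Optimal Convergence Rate for Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Newton-type methods need few communication rounds, but an edge worker can usually afford only one vector per round. We determine how fast any method can converge when each of $n$ workers sends $d$ words of $b$ bits per round. First, for heterogeneous quadratic losses with condition number $\kappa$, the best achievable number of correct bits after $T$ rounds is
$$b\sum_{t=1}^{T}\Big(1-\Big(\frac{d+1}{d+3}\Big)^{t}\Big)\pm O\big(T\log(n\kappa)\big)$$
for all $d$, $b$ and $T$. Second, for strongly convex losses with Lipschitz Hessians and words as long as the target precision, accuracy $\epsilon$ takes $\Theta(\min\{\log\frac1\epsilon,\sqrt d+\log\log\frac1\epsilon\})$ rounds. When $\log\frac1\epsilon\gg\sqrt d$, it takes $(1+o(1))(\sqrt d+\log_2\log\frac1\epsilon)$ rounds. The upper bounds come from DINE, a Newton method that transmits the Hessian digit by digit. The lower bounds hold for every randomized protocol with unlimited local computation.

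**Index Terms**—Federated Learning, Newton's Method, Communication Complexity.

---

In federated edge learning, workers with different data fit one model in $\mathbb R^d$ through an aggregator. Local computation is cheap and communication rounds are expensive. Newton's method reaches accuracy $\epsilon$ in about $\log\log\frac1\epsilon$ rounds, but each round carries a $d\times d$ Hessian. DONE [1] was designed to keep this speed with messages of only $d$ numbers. Its $O(\log\log\frac1\epsilon)$ guarantee is conditional: the error of its approximate Newton direction must be negligible.

This leaves a basic question open: *how fast can a federated method converge on heterogeneous data if each worker sends one vector per round?* There are two obstacles to an answer. First, a message of that size need not be a gradient or a search direction, since it can encode any function of the local data. Second, the known lower bounds restrict the algorithm, treat a single round, or count bits without counting rounds.

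We answer the question in the bit model, including the leading constant in the high-accuracy regime.

- We propose DINE, a **DI**git-by-digit **NE**wton method. A worker sends only the gradient digits that the current step can use, and fills the rest of its message with further digits of its Hessian.
- For quadratic losses, we prove that no protocol gains more than $O(\log(n\kappa))$ bits per round over DINE, whatever the dimension, word length and heterogeneity. The proof rests on an inequality that compares what two workers know about the minimizer.
- For losses with Lipschitz Hessians, we prove that the optimal number of rounds is asymptotically $\sqrt d+\log_2\log\frac1\epsilon$. Newton's round count therefore survives vector-sized messages at an additive cost of $\sqrt d$, and this cost is unavoidable.

## I. Related Work

**Newton-type methods with vector messages.** DANE [2], GIANT [3] and DONE [1] average local solutions, and statistical preconditioning [4] uses a Hessian held by the aggregator. These methods are fast when the local Hessians are similar. Newton-Learn [5] and FedNL [6] learn the Hessians from compressed messages. FedNL has a local guarantee of $O(\sqrt{d\log(1/\epsilon)})$ rounds with $O(d)$ numbers per round. The closest algorithms to DINE are those of Alimisis, Davies and Alistarh [7], which quantize gradients and Hessians on lattices and converge linearly. DINE also borrows from iterative refinement [8] and lazy Hessian updates [9]. Its new element is the allocation of bits over time.

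**Lower bounds.** Tsitsiklis and Luo [10] proved that $\Omega(d\log\frac1\epsilon)$ bits are needed in total. Later work on total communication includes [11], [12]. Arjevani and Shamir [13] proved round lower bounds under a linear-span assumption, and an $\Omega(d^2)$-bit bound for unrestricted one-round protocols. Luo and Tsitsiklis [14] counted real-valued messages in algebraic protocols. Bounds for matrix-vector products [15] and second-order oracles [16] do not cover workers who know their entire loss. To our knowledge, no earlier result gives the trade-off between rounds and bits in the superlinear regime.

**Proof techniques.** We use the standard fact that independent inputs stay independent given a transcript. Our entropy bound is a simplex version of the logarithmic Hardy–Littlewood–Sobolev inequality [17], which we derive from a rearrangement theorem [18]. The $\log\log\frac1\epsilon$ term uses round elimination [19], [20]. Assadi, Karpov and Zhang [21] used that technique to bound the cost of intersecting two curves.

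## II. DINE: A Digit-by-Digit Newton Method

### A. Optimization Problem

There are $n\ge2$ workers, and the goal is the minimizer $w^*$ of
$$f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d .$$
We use the Euclidean norm for vectors and the spectral norm for matrices. Logarithms are to base 2, and $C$ denotes absolute constants. We write $N=d(d+1)/2$ for the dimension of the space of symmetric matrices.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $\lambda I\preceq\nabla^2f_i\preceq LI$ and $\|\nabla f_i(0)\|\le\lambda$. The condition number is $\kappa=L/\lambda\ge2$.

The gradient bound fixes the unit of length and implies $\|w^*\|\le1$. We rescale the losses so that $\lambda=1$.

**Assumption 2.** Each $\nabla^2f_i$ is $M$-Lipschitz.

For quadratic losses we also quantify heterogeneity, as in statistical preconditioning.

**Assumption 3.** The losses are quadratic, and the aggregator knows a symmetric matrix $H_0$ with $\|\nabla^2f_i-H_0\|\le\delta$ for all $i$, where $0<\delta\le L$.

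The choice $H_0=0$, $\delta=L$ allows arbitrary heterogeneity. The heterogeneity parameter $\nu$ of [1] is at most $\delta^2$.

**Definition 1.** In each round of a *protocol with word length* $b\in\mathbb N$, all workers simultaneously send $db$ bits to the aggregator, which then replies. A message is any measurable function of the sender's input, the messages it has received, and a shared random seed. After the last round the aggregator outputs $\hat w$. The *error* of the protocol is the supremum of $\mathbb E\|\hat w-w^*\|$ over admissible inputs.

Our lower bounds allow replies of unlimited length. DINE broadcasts at most $db$ bits per round.

### B. Challenges to Newton's Method with Vector Messages

A Newton step that gains $p$ correct bits needs the Hessian to about $p$ bits per entry, and about $p$ new bits of each gradient coordinate. Hessian bits can be reused in later steps, whereas gradient bits are used up. If round $t$ gains $p_t$ bits, this suggests the budget
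$$N(p_t-p_{t-1})+d\,p_t=db. \tag{1}$$
The initial value is the useful precision supplied by $H_0$:
$$p_0=\sigma:=\min\{b,\ \max\{0,\log(1/\delta)\}\}.$$
Solving (1), we define
$$p_t=b-(b-\sigma)\theta^t,\qquad \theta=\frac{N}{N+d}=\frac{d+1}{d+3},\qquad \mathcal E(T)=\sum_{t=1}^Tp_t. \tag{2}$$
Then $0\le p_t\le\min\{b,\ \sigma+2bt/d\}$. Summing (1) gives two equivalent identities:
$$N(p_t-\sigma)+d\,\mathcal E(t)=tdb,\qquad (N+d)\,\mathcal E(t)=N\mathcal E(t-1)+tdb+N\sigma. \tag{3}$$

The main difficulty is to show that every protocol obeys this budget, including protocols that never send anything resembling a Hessian.

### C. Nested Lattice Codes Review

We need a code that can be read progressively, and whose encoder need not know the decoder's prior estimate. The following lemma combines a lattice construction of Rogers [22] with nested lattice coding [23].

**Lemma 1.** *Fix a norm on $\mathbb R^m$, a range $\Delta>0$ and an integer $K\ge0$. To each $x\in\mathbb R^m$ one can assign a bit string and points $x^{[0]},\dots,x^{[K]}$ with $\|x^{[k]}-x\|\le2^{-k}\Delta$, such that $x^{[k]}$ can be computed from the first $m(k+4)$ bits and any $y$ with $\|y-x\|\le\Delta$.*

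The proof is in Section V-A. The lattice need not be efficiently decodable. Ordinary binary digits give an efficient code, at a cost of $O(\log d)$ extra bits per entry in our applications.

### D. DINE Algorithm

The algorithm starts from a point $w_0$ and a radius $e_0$. The aggregator holds predictions $\bar g_i$ of the local gradients. For some integer $s$, we require
$$\|w_0-w^*\|\le e_0,\qquad \|\bar g_i-\nabla f_i(w_0)\|\le e_0,\qquad\|\nabla^2f_i(w_0)-H_0\|\le2^{-s}. \tag{4}$$

> **Algorithm 1: DINE**
>
> **Input:** $w_0,e_0,s$ and integer gains $k_1,\dots,k_T\ge0$.
>
> Worker $i$ encodes $\nabla^2f_i(w_0)$ by Lemma 1 with range $2^{-s}$ and sufficiently large $K$. This is its *Hessian string*.
>
> **For** $t=1,\dots,T$, with $e_t=2^{-k_t}e_{t-1}$:
> 1. If $k_t\ge1$, worker $i$ sends $\nabla f_i(w_{t-1})$ with range $e_{t-1}$ and accuracy $e_t/8$. This takes $d(k_t+7)$ bits.
> 2. Worker $i$ fills the rest of its message with the next bits of its Hessian string.
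> 3. If $k_t=0$, set $w_t=w_{t-1}$ and end the round.
> 4. The aggregator decodes $\hat g_i$ using $\bar g_i$. It decodes $\hat H_i$ to accuracy $2^{-k_t}/8$ using $H_0$, or takes $\hat H_i=H_0$ if $k_t+3\le s$.
> 5. It computes $\tilde w=w_{t-1}-(\sum_i\hat H_i)^{-1}\sum_i\hat g_i$.
> 6. It broadcasts $\tilde w$ with range $2e_{t-1}$ and accuracy $e_t/2$, in $d(k_t+6)$ bits. The point decoded using $w_{t-1}$ is $w_t$.
> 7. It sets $\bar g_i=\hat g_i+\hat H_i(w_t-w_{t-1})$.

**The idea of DINE.** On heterogeneous data the local gradients do not tend to zero. Step 7 predicts their leading digits from the Hessian digits already received, so only the new digits are sent.

**Lemma 2.** *Let Assumptions 1 and 2 and condition (4) hold. Suppose that in each round with $k_t\ge1$:*

*(a) $16Me_0\le2^{-k_t}$;*

*(b) either $k_t+3\le s$, or at least $N(k_t+7-s)$ bits of each Hessian string have arrived.*

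*Then after every round, $\|w_t-w^*\|\le e_t$ and $\|\bar g_i-\nabla f_i(w_t)\|\le e_t$.*

*Moreover, for $s=\lfloor\min\{b,\log(1/\delta)\}\rfloor$, all messages fit in $db$ bits and (b) holds whenever*
$$k_t\le\max\{0,\ p_t-8-\log\kappa\}\quad\text{for all }t. \tag{5}$$

The proof is in Section V-B.

## III. Convergence and Complexity Analysis

### A. Convergence analysis

We measure knowledge of the minimizer by the volumes of random simplices. Let $\operatorname{vol}(x_0,\dots,x_m)$ be the $m$-dimensional volume of the parallelepiped spanned by $x_1-x_0,\dots,x_m-x_0$.

**Definition 2.** Let $X\in\mathbb R^d$ and $Y$ be random. Draw $X_0,\dots,X_d$ independently from the conditional law of $X$ given $Y$, and set
$$v_m(X|Y)=\mathbb E\log\operatorname{vol}(X_0,\dots,X_m),\qquad\Phi(X|Y)=-\frac1N\sum_{m=1}^dv_m(X|Y).$$

If $X$ is uniform on a ball of radius $2^{-q}$ given $Y$, then $\Phi=q+O(1)$. The potential also credits partial knowledge, such as knowing a subspace that passes close to $X$.

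The hard inputs are as follows. Fix $0<\eta\le\frac12$. For $i=1,2$, let $Z_i=(E_i,a_i)$, where $E_i$ is uniform on the symmetric matrices of norm at most $\eta$ and $a_i$ is uniform on the unit ball, all independently. For $i>2$, let $E_i=0$ and $a_i=0$. Put
$$f_i(w)=\tfrac34\|w\|^2+\tfrac12\langle w,E_iw\rangle-\langle a_i,w\rangle,\qquad H_0=\tfrac32I. \tag{6}$$
Up to additive constants, these are ridge regression losses with $d$ samples per worker.

For $i=1,2$, let $Y_{i,t}$ consist of $Z_i$ and the first $t$ messages of the other of these two workers. In a deterministic protocol, $Y_{i,t}$ determines all messages of the first $t$ rounds and worker $i$'s next message. Put $\Phi_t=\max_{i=1,2}\Phi(w^*|Y_{i,t})$.

**Lemma 3.** *Consider a deterministic protocol on the inputs (6). Suppose the message lengths are fixed in advance, and each worker sends at most $B_t$ bits in the first $t$ rounds, with $B_0=0$. Then*
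$$\Phi_t\le B_t/d+C\log n\qquad(t\ge0), \tag{7}$$
$$(N+d)\,\Phi_t\le N\Phi_{t-1}+B_t+N\log\tfrac1\eta+C(N+d)\log n\qquad(t\ge1). \tag{8}$$

The proof is in Section V-C. Inequality (8) has the same coefficients as (3), which yields our first main result.

**Theorem 1.** *Under Assumptions 1 and 3, let $\epsilon^*$ be the infimum of the error over $T$-round protocols with word length $b$. For all $d,b,T\ge1$,*
$$\mathcal E(T)-(9+\log\kappa)\,T\ \le\ \log\frac1{\epsilon^*}\ \le\ \mathcal E(T)+C\,T\log n,$$
*where*
$$\mathcal E(T)=bT-(b-\sigma)\,\frac{d+1}{2}\Big(1-\Big(\frac{d+1}{d+3}\Big)^T\Big).$$
*DINE attains the left-hand bound deterministically.*

The proof is in Section V-D. Up to the stated error terms, the theorem has the following consequences.

- For $T=1$ and $\sigma=0$, the rate is $db/(N+d)$. A one-shot method can do no better than transmit all coefficients of the local losses at equal precision.
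- For $1\ll T\ll d$, we have $\mathcal E(T)\approx\sigma T+(b-\sigma)T^2/d$. Similarity of the Hessians buys a linear rate. The best superlinear rate has an exponent quadratic in $T$, the form obtained by Hessian learning [6].
- For $T\gg d$ and $\sigma=0$, the rate is $b$ bits per round after a delay of $(d+1)/2$ rounds.

### B. Complexity analysis

Write $\ell=\log(1/\epsilon)$. We first let the message lengths vary between rounds, on a schedule fixed in advance.

**Theorem 2.** *Let Assumptions 1 and 3 hold with $\delta=L$. Let $1\le T\le c\,\ell/\log(n\kappa)$ for a small absolute constant $c$. The least total number of bits per worker with which a $T$-round protocol attains error $\epsilon$ is*
$$\Theta\Big(\Big(d+\frac{d^2}{T}\Big)\log\frac1\epsilon\Big).$$

The proof is in Section V-E. In this range of $T$, the $d\log\frac1\epsilon$ bound of [10] is attainable only with $\Omega(d)$ rounds.

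We now turn to non-quadratic losses. A message is one vector written at the precision of the requested answer.

**Theorem 3.** *Fix $n\ge2$, $\kappa\ge2$ and $M>0$. Under Assumptions 1 and 2, let $T^*$ be the least number of rounds in which a protocol with word length $b=\lceil\log\frac1\epsilon\rceil$ attains error $\epsilon$. As $\epsilon\to0$, uniformly in $d\ge2$,*
$$T^*=\Theta\Big(\min\Big\{\log\frac1\epsilon,\ \sqrt d+\log\log\frac1\epsilon\Big\}\Big).$$
*If $\log(1/\epsilon)/\sqrt d\to\infty$, then*
$$T^*=(1+o(1))\Big(\sqrt d+\log_2\log\frac1\epsilon\Big).$$

The proof is in Section V-F. The two terms add because a worker cannot usefully describe its Hessian until it knows roughly where the minimizer is.

### C. Comparison with other distributed methods

Table I counts each real number sent by an earlier method as one word.

**Table I.** Rounds with $O(d)$ words per message, for fixed $n,\kappa,M$ and $\log\frac1\epsilon\gg\sqrt d$. The last two rows use exactly $d$ words.

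| Method | Communication rounds |
|---|---|
| Gradient descent | $O(\log\frac1\epsilon)$ |
| Newton, one Hessian column per round | $O(d\log\log\frac1\epsilon)$ |
| FedNL [6], local rate | $O(\sqrt{d\log(1/\epsilon)})$ |
| DINE with restarts | $(1+o(1))(\sqrt d+\log_2\log\frac1\epsilon)$ |
| Any protocol | at least $(1-o(1))(\sqrt d+\log_2\log\frac1\epsilon)$ |

At $\log\frac1\epsilon=d$, each of the first three bounds is at least of order $d$, while the optimum is about $\sqrt d$.

Theorem 1 also shows what a dimension-free guarantee like that of [1] requires. If $b=\lceil\ell\rceil$, $\ell\ge1$ and $d\ge4T(T+1)$, then error $\epsilon$ in $T$ rounds forces $\sigma\ge\ell/(2T)-C\log n$. For fixed $n$ and $T=O(\log\log\frac1\epsilon)$, the heterogeneity $\delta$ must therefore be at most $\epsilon^{\Omega(1/\log\log(1/\epsilon))}$.

## IV. Conclusion

The bit budget of a digit-by-digit Newton method also bounds every federated protocol. This gives the optimal convergence rate for quadratic losses, and the optimal round complexity for losses with Lipschitz Hessians.

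The results have two limitations. Theorem 1 is accurate to $O(\log(n\kappa))$ bits per round, so it does not resolve the dependence on $n$ and $\kappa$ when fewer bits than this are gained per round. Also, DINE is optimal only in communication: the aggregator stores $n$ matrices and solves dense linear systems.

## V. Proofs

### A. Proof of Lemma 1

Take $\Delta=1$. Start with a lattice $\Gamma$ of minimum distance at least 1. While some $z\in\frac12\Gamma$ has distance at least 1 from $\Gamma$, replace $\Gamma$ by the lattice $\Gamma\cup(z+\Gamma)$. This keeps the minimum distance at least 1 and halves the covolume, so the process stops.

Each of the $2^m$ cosets of $\Gamma$ in $\frac12\Gamma$ now has a representative of norm at most 1. Fix these representatives and call them digits. Every point of $2^{-j}\Gamma$ lies within $1+\frac12+\dots\le2$ of $\Gamma$. By density, so does every point of $\mathbb R^m$.

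Choose $z_{K+1}\in2^{-K-1}\Gamma$ within $2^{-K}$ of $x$. For $k=K+1,\dots,-2$, write
$$z_k=z_{k-1}+2^{1-k}\gamma_k,$$
with $z_{k-1}\in2^{1-k}\Gamma$ and $\gamma_k$ a digit. By downward induction, $\|x-z_k\|\le2^{1-k}$. The string lists $\gamma_{-2},\gamma_{-1},\dots$, using $m$ bits for each.

The first three digits determine $z_0$ modulo $8\Gamma$. Since $\|z_0-y\|\le3$, the decoder recovers $z_0$. The first $k+4$ digits then determine $x^{[k]}:=z_{k+1}$. ∎

### B. Proof of Lemma 2

We use induction on $t$. Only rounds with $k=k_t\ge1$ need an argument. Let $\mathcal B$ be the ball of radius $e_0$ about $w^*$. By (a) and (b), for $x\in\mathcal B$,
$$\|\hat H_i-\nabla^2f_i(x)\|\le2^{-k}/8+2Me_0\le2^{-k}/4.$$
Hence
$$\|\nabla f_i(x)-\nabla f_i(y)-\hat H_i(x-y)\|\le2^{-k}\|x-y\|/4\qquad(x,y\in\mathcal B). \tag{9}$$

Let $\hat H$ and $\hat g$ be the averages of the decoded quantities. Then $\hat H\succeq\frac78I$, and
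$$\tilde w-w^*=\hat H^{-1}\big[\hat H(w_{t-1}-w^*)-\nabla f(w_{t-1})\big]+\hat H^{-1}\big[\nabla f(w_{t-1})-\hat g\big].$$
By (9), $\|\tilde w-w^*\|\le\frac87(e_t/4+e_t/8)\le e_t/2$. So step 6 decodes correctly and $\|w_t-w^*\|\le e_t$. Since $\|w_t-w_{t-1}\|\le2e_{t-1}$, (9) bounds the new prediction error by $e_t/8+e_t/2\le e_t$.

Now assume (5). A round with $k_t\ge1$ has $k_t+7\le p_t\le b$, so its messages fit. Every round $t$ spends at most $dp_t$ bits on the gradient. By (3), at least $tdb-d\,\mathcal E(t)=N(p_t-\sigma)$ Hessian bits have arrived by round $t$. Finally, $\sigma-s\le1+\log\kappa$ because $\delta\le\kappa$. Thus $k_t+7-s\le p_t-\sigma$ whenever $k_t\ge1$, which is (b). ∎

### C. Proof of Lemma 3

Write $h$ for differential entropy. Symmetric matrices carry Lebesgue measure on their entries on and below the diagonal. Conjugation by an orthogonal matrix preserves this measure.

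With $v_0=0$, the increment $v_m-v_{m-1}$ is the expected logarithm of the distance from a fresh sample to the affine hull of $m$ samples. It is non-increasing in $m$, and therefore so is $v_m/m$. This gives
$$-v_1(X|Y)\ \le\ \Phi(X|Y)\ \le\ -v_d(X|Y)/d. \tag{10}$$

**Lemma 4.** *If $X\in\mathbb R^m$ has a bounded, compactly supported density and $X_0,\dots,X_m$ are independent copies of $X$, then*
$$h(X)\le\mathbb E\log\operatorname{vol}(X_0,\dots,X_m)-\tfrac m2\log m+Cm.$$

*Proof.* We use the following rearrangement theorem [18]. Let $X_0,\dots,X_m\in\mathbb R^m$ be independent with densities. Let $X_0^*,\dots,X_m^*$ be independent with the symmetric decreasing rearrangements of those densities. Then, for all $u\ge0$,
$$\Pr[\operatorname{vol}(X_0,\dots,X_m)>u]\ge\Pr[\operatorname{vol}(X^*_0,\dots,X^*_m)>u].$$

Rearrangement preserves entropy, so we may assume that the density of $X$ is symmetric decreasing. Then $X=RU$, where $U$ is uniform on the unit ball and $R>0$ is independent of $U$. Within this proof we measure entropy in nats. Put $\mu=\mathbb E\ln R$ and $\alpha=\mathbb E|\ln R-\mu|$. Both are finite.

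In polar coordinates,
$$h(X)=h(\ln\|X\|)+m\,\mathbb E\ln\|X\|+\ln|S^{m-1}|.$$
Since $\mathbb E\big|\ln\|X\|-\mu\big|\le\alpha+1$, comparison with a Laplace distribution bounds the first term by $\ln(2e(\alpha+1))\le\alpha/2+C$. Hence
$$h(X)\le m\mu+\alpha/2-\tfrac m2\ln m+Cm. \tag{11}$$

Next write $X_j=R_jU_j$, condition on the radii, and relabel so that $R_0$ is the smallest. Then
$$\det(X_1-X_0,\dots,X_m-X_0)=D+\xi,$$
where $D=\det(X_1,\dots,X_m)$ and $\xi$ is linear in $X_0$. Given $X_1,\dots,X_m$, the variable $\xi$ is zero or has a symmetric unimodal density. Such a density is at most $1/|D|$ outside $(-|D|/2,|D|/2)$. So $\Pr[|D+\xi|\le u|D|]\le2u$ for all $u>0$, and $\mathbb E\ln|D+\xi|\ge\ln|D|-C$.

The squared distance from $U_j$ to a subspace of codimension $k$ has the law $\mathrm{Beta}(\frac k2,\frac{m-k}2+1)$. Its expected logarithm is at least $\ln(k/m)-C$. Summing over $k$ gives $\mathbb E\ln|\det(U_1,\dots,U_m)|\ge-Cm$.

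For two independent copies $R,R'$ we have $\mathbb E\min_j\ln R_j\le\mu-\frac12\mathbb E|\ln R-\ln R'|\le\mu-\alpha/2$. Therefore
$$\mathbb E\ln\operatorname{vol}\ \ge\ (m+1)\mu-\mathbb E\min_j\ln R_j-Cm\ \ge\ m\mu+\alpha/2-Cm.$$
Comparing with (11) proves the lemma. ∎

For the inputs (6), the minimizer is
$$x(Z_1,Z_2)=A^{-1}(a_1+a_2),\qquad A=\tfrac{3n}2I+E_1+E_2,\qquad nI\preceq A\preceq2nI.$$
The next lemma is the core of the lower bound. If worker 1 can locate the minimizer while $Z_2$ still has high entropy, then worker 2 can locate it almost as well.

**Lemma 5.** *Let $Z_1,Z_2$ be independent, with bounded densities supported in the set used in (6). Let $X=x(Z_1,Z_2)$. Then*
$$(N+d)\,\Phi(X|Z_1)\le N\,\Phi(X|Z_2)-h(Z_2)-\tfrac{N+d}2\log d+C(N+d)\log n.$$

*Proof.* Given either input, $X$ has a bounded, compactly supported density. All expected log-volumes below are therefore finite.

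Draw independent copies $Z_1^{(0)},\dots,Z_1^{(d)}$ of $Z_1$. Put $x_j=x(Z_1^{(j)},Z_2)$, and let $A_j$ be the corresponding matrix $A$. Let $m_0=d$ and $m_j=d-j+1$ for $1\le j\le d$, so that $\sum_jm_j=N+d$. Draw independent standard Gaussian matrices $G_j\in\mathbb R^{m_j\times d}$. With the copies and the $G_j$ fixed, consider the smooth map
$$F:\ Z_2\longmapsto(G_0x_0,\dots,G_dx_d)\in\mathbb R^{N+d}.$$

*Step 1: the Jacobian.* Almost surely $x_0,\dots,x_d$ are affinely independent. Apply Gram–Schmidt to $x_1-x_0,\dots,x_d-x_0$ to obtain an orthonormal basis $q_1,\dots,q_d$. For $j\ge1$, let $\rho_j$ be the distance from $x_j$ to the affine hull of $x_0,\dots,x_{j-1}$, and let $S_j=\operatorname{span}(q_j,\dots,q_d)$. Set $\rho_0=1$ and $S_0=\mathbb R^d$. Thus $\dim S_j=m_j$.

A variation $(\dot E,\dot a)$ of $Z_2$ changes $x_j$ by $-A_j^{-1}(\dot Ex_j-\dot a)$. Use the coordinates
$$\xi_0=\dot Ex_0-\dot a,\qquad\xi_j=\text{the orthogonal projection of }\dot Eq_j\text{ onto }S_j\quad(j\ge1).$$
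The vectors $\xi_1,\dots,\xi_d$ list the lower triangle of $\dot E$ in the basis $q$, so this change of coordinates preserves volume. Since $\dot E$ is symmetric, $\dot Ex_j-\dot a=\xi_0+\dot E(x_j-x_0)$ equals $\rho_j\xi_j$ plus a linear function of $\xi_0,\dots,\xi_{j-1}$. The derivative of $F$ is therefore block triangular, and
$$|\det F'|=\prod_{j=0}^d\rho_j^{m_j}\,\big|\det\big(G_jA_j^{-1}|_{S_j}\big)\big|. \tag{12}$$
This is almost surely nonzero.

*Step 2: injectivity.* We show that $F$ is injective on the set where the $x_j$ are affinely independent and (12) is nonzero. Let $Z_2$ be in this set. Suppose $Z_2'=Z_2+(\dot E,\dot a)$ has the same image, and denote its minimizers by $x_j'$. The optimality conditions give the exact identity
$$A_j(x_j'-x_j)=-(\dot Ex_j'-\dot a).$$

Assume $x_i'=x_i$ for all $i<j$. Then $\dot Ex_i=\dot a$ for $i<j$. If $j\ge1$, it follows that $\dot E$ annihilates $q_1,\dots,q_{j-1}$. By symmetry its range lies in $S_j$, so $\dot Ex_j'-\dot a=\dot E(x_j'-x_0)\in S_j$. For $j=0$, membership in $S_0$ is trivial.

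Thus $x_j'-x_j\in A_j^{-1}S_j\cap\ker G_j$, and this intersection is $\{0\}$ by (12). By induction, $x_j'=x_j$ for all $j$. The affine map $x\mapsto\dot Ex-\dot a$ then vanishes at $d+1$ affinely independent points, so $Z_2'=Z_2$.

*Step 3: entropy.* By change of variables and subadditivity, for almost every choice of the copies and the $G_j$,
$$h(Z_2)+\mathbb E\log|\det F'|=h(F(Z_2))\le\sum_{j=0}^dh(G_jx_j). \tag{13}$$
We average (13) over these choices. Let $\gamma_m$ be the expected logarithm of the absolute determinant of an $m\times m$ standard Gaussian matrix. By rotation invariance, applying $G_j$ to a fixed $m_j$-dimensional parallelepiped adds $\gamma_{m_j}$ to its log-volume in expectation.

On the left of (13), we have $\sum_{j\ge1}m_j\,\mathbb E\log\rho_j=\sum_{m=1}^dv_m(X|Z_2)$. Also $A_j\preceq2nI$. So the average of the left side is at least
$$h(Z_2)-N\Phi(X|Z_2)+\sum_j\gamma_{m_j}-(N+d)\log(2n).$$

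By Lemma 4, the average of the right side is at most
$$\sum_{j=0}^d\Big(v_{m_j}(X|Z_1)+\gamma_{m_j}-\tfrac{m_j}2\log m_j+Cm_j\Big).$$
By (10),
$$\sum_jv_{m_j}(X|Z_1)=v_d(X|Z_1)-N\Phi(X|Z_1)\le-(N+d)\Phi(X|Z_1).$$
Since $m\log(d/m)\le d$, we also have $\sum_j\frac{m_j}2\log m_j\ge\frac{N+d}2\log d-N$. The Gaussian terms cancel, and the lemma follows. ∎

*Proof of (7).* The unit ball has volume at least $d^{-d/2}$. Hence
$$h(w^*|Y_{1,t})\ge h(w^*|Z_1,E_2)-B_t\ge-\tfrac d2\log d-d\log(2n)-B_t.$$
Lemma 4 gives $v_d(w^*|Y_{1,t})\ge-B_t-Cd\log n$, and (10) gives the claim. The argument for worker 2 is symmetric.

*Proof of (8).* Let $\Pi$ consist of the first $t-1$ messages of worker 1 and the first $t$ messages of worker 2. Each of these messages is determined by its sender's input and by earlier messages in $\Pi$. Fixing $\Pi$ therefore imposes one condition on $Z_1$ and a separate condition on $Z_2$. So, given any value of $\Pi$ with positive probability, the inputs are independent and have bounded densities.

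Moreover, $(Z_1,\Pi)$ carries the same information as $Y_{1,t}$, and $(Z_2,\Pi)$ carries the same information as $Y_{2,t-1}$. Applying Lemma 5 for each value of $\Pi$ and averaging,
$$(N+d)\Phi(w^*|Y_{1,t})\le N\Phi(w^*|Y_{2,t-1})-h(Z_2|\Pi)-\tfrac{N+d}2\log d+C(N+d)\log n.$$
Given $Z_1$, the variable $\Pi$ takes at most $2^{B_t}$ values. Hence $h(Z_2|\Pi)\ge h(Z_2|Z_1,\Pi)\ge h(Z_2)-B_t$.

A symmetric matrix with independent entries uniform on $[-\frac12,\frac12]$ has norm at most $C\sqrt d$ with probability at least $\frac12$ [24]. The ball $\{\|E\|\le\eta\}$ therefore has volume at least $\frac12(\eta/(C\sqrt d))^N$, and
$$h(Z_2)\ge-N\log\tfrac1\eta-\tfrac{N+d}2\log d-C(N+d).$$
Substituting this bound, and repeating with the workers exchanged, proves (8). ∎

### D. Proof of Theorem 1

For achievability, run DINE with $w_0=0$, $e_0=1$, $\bar g_i=0$ and $k_t=\max\{0,\lfloor p_t-8-\log\kappa\rfloor\}$. Lemma 2 applies with $M=0$, and $\sum_tk_t\ge\mathcal E(T)-(9+\log\kappa)T$.

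For the converse, take a protocol with error at most $\epsilon$, and draw the inputs from (6) with $\eta=\min\{\delta,\frac12\}$. Fix a seed for which the average error is at most $\epsilon$. The output is a function of $Y_{1,T}$. Two conditionally independent copies of $w^*$ are therefore at expected distance at most $2\epsilon$. By (10) and Jensen's inequality,
$$\Phi_T\ge\log(1/\epsilon)-1. \tag{14}$$

If $\sigma=b$, then $\mathcal E(T)=bT$ and (7) finishes the proof. Otherwise $\log(1/\eta)\le\sigma+1$. Subtracting (3) from (8), with $B_t=tdb$, gives
$$\Phi_t-\mathcal E(t)\le\theta\big(\Phi_{t-1}-\mathcal E(t-1)\big)+C\log n.$$
Since $\Phi_0\le C\log n$, we obtain $\Phi_T\le\mathcal E(T)+CT\log n$. ∎

### E. Proof of Theorem 2

For the upper bound, run DINE with $s=\lfloor-\log\kappa\rfloor$ and all gains equal to $k=\lceil\ell/T\rceil$. Send $N(k+7-s)$ Hessian bits in round 1 and none afterwards. By Lemma 2 the error is at most $\epsilon$. Since $k\ge\log\kappa$, each worker sends $O(Nk+Tdk)=O((d^2/T+d)\ell)$ bits.

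For the lower bound, suppose each worker sends at most $B$ bits. Use (6) with $\eta=\frac12$, and take $B_t=B$ for $t\ge1$. By (7), (8) and (14),
$$\ell-1\le B\min\Big\{\frac1d,\ \frac{T}{N+d}\Big\}+CT\log n.$$
For small enough $c$, this gives $B\ge\frac\ell2\max\{d,(N+d)/T\}$. ∎

### F. Proof of Theorem 3

Constants in this proof may depend on $n$, $\kappa$ and $M$.

**Upper bound.**

*Warm-up.* We start with quantized gradient descent. Suppose $\|w-w^*\|\le\rho$ and the aggregator knows each $\nabla f_i(w)$ to within $4\kappa\rho$. This holds initially with $w=0$ and $\rho=1$. The workers send their gradients to accuracy $\rho/4$. The aggregator takes a gradient step of size $1/\kappa$ and broadcasts the result with range $2\rho$ and accuracy $\rho/(4\kappa)$.

The new point is within $\rho'=(1-\frac1{2\kappa})\rho$ of $w^*$. The decoded gradients are within $\rho/4+2\kappa\rho\le4\kappa\rho'$ of the new local gradients, so the invariant persists. Each message has $d(\log\kappa+O(1))\le db$ bits.

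This method alone needs $O(\ell)$ rounds, which settles the case $\ell\le\sqrt d$. If $\ell>\sqrt d$, stop it after $O(1)$ rounds, once $e:=4\kappa\rho\le\min\{1,1/(32M)\}$.

*Cost of one run.* All runs of DINE use $H_0=0$, $\delta=L$ and $\sigma=0$. From $\theta^t\le(1+\frac{2t}{d+3})^{-1}$ we get $\mathcal E(T)\ge bT^2/(d+3+2T)$. Put $c'=9+\log\kappa$ and $b'=b-2c'$. Condition (5) allows any integer total gain $x$ with $0\le x\le\mathcal E(T)-c'T$. Solving the resulting quadratic inequality shows that
$$T(x)=\Big\lceil\sqrt{x(d+3)/b'}+\big(2x+c'(d+3)\big)/b'\Big\rceil$$
rounds suffice for total gain $x$. In particular,
$$T(b)=(1+o(1))\sqrt d+O(1+d/\ell)=O(\sqrt d).$$
Each gain in a run of $T(b)$ rounds is at most $2bT(b)/d$. Choose $P=O(\ell/\sqrt d)$ with $P\ge2$ that bounds this quantity.

*Restarts.* Suppose the current radius satisfies $16Me\le2^{-2^j}$. After the warm-up this holds with $j=0$. Run DINE with total gain $2^j$. Condition (a) of Lemma 2 holds, and afterwards $16Me\le2^{-2^{j+1}}$. Repeat until $2^j\ge P$. A final run with total gain $b$ then also satisfies (a), and reaches error $\epsilon$.

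With $y=\ell/\sqrt d$, the number of rounds is at most
$$O(1)+\sum_{j:\,2^j<P}T(2^j)+T(b)\ \le\ \log\ell+(1+o(1))\sqrt d+O\Big(d^{1/4}+\sqrt d\,\frac{\log 2y}{y}\Big).$$
This is $O(\sqrt d+\log\ell)$, and it is $(1+o(1))(\sqrt d+\log\ell)$ when $y\to\infty$.

**Lower bound for $\ell\le d^2$.** Theorem 1 gives $\ell\le bT(T+1)/d+O(T)$. Hence $T=\Omega(\min\{\ell,\sqrt d\})$, and $T\ge(1-o(1))\sqrt d$ if $\ell/\sqrt d\to\infty$. In this case $\log\ell=o(\sqrt d)$, so both claims follow.

**Lower bound for $\ell>d^2$.** We hide a quadratic instance at a leaf of a search tree. Set
$$D=\Big\lfloor\log\frac{\ell}{d\log^2\ell}\Big\rfloor,\qquad K=\lceil db\,\ell^2D^2\rceil,\qquad Q=C_0KD,$$
$$r_k=Q^{1-2^k},\qquad\eta=r_D^3/Q,$$
where $C_0$ is a large constant. Then $r_{k+1}=r_k^2/Q$ and
$$\log(1/\eta)\le3\cdot2^D\log Q=O\big(\ell/(d\log\ell)\big). \tag{15}$$

*Step 1: the tree.* Take the complete $K$-ary tree of depth $D$. Each internal node $v$ has an independent uniform pointer $j_v\in\{0,\dots,K-1\}$ to one of its children. Worker 2 owns the pointers at even depths, and worker 1 owns those at odd depths.

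At each leaf $z$, worker $i\in\{1,2\}$ holds an independent input $(E_{i,z},a_{i,z})$, drawn as in (6) in dimension $d-1$ with radius $\eta$. Let $x_z$ be the minimizer of that quadratic instance. Let $z^*$ be the leaf reached by following the pointers from the root.

*Step 2: the losses.* Give the root the address $0$. Give the children of a depth-$k$ node $v$ the addresses $u_v+jr_{k+1}$, for $0\le j<K$. For $Q\ge8K$, all descendants of $v$ lie within $r_k/4$ of $u_v$, and distinct depth-$k$ nodes are at least $r_k$ apart.

Fix a smooth function $\psi$ that equals 1 on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. For $v$ at depth $k=k(v)$, put $\psi_v(u)=\psi((u-u_v)/r_k)$. Functions at the same depth have disjoint supports. At the address of a leaf, $\psi_v$ equals 1 if $v$ is that leaf or one of its ancestors, and 0 otherwise. Put $\omega(x)=\psi(\|x\|^2/8)$.

For $w=(u,x)\in\mathbb R\times\mathbb R^{d-1}$ and $i=1,2$, define
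$$f_i(w)=\tfrac34\|w\|^2-\tfrac{3n}2\sum_{v\text{ owned by }i}j_v\,r_{k(v)+1}\int_0^u\psi_v\ +\ \omega(x)\sum_{z}\psi_z(u)\Big(\tfrac12\langle x,E_{i,z}x\rangle-\eta\langle a_{i,z},x\rangle\Big).$$
The other workers have $f_i(w)=\frac34\|w\|^2$.

The derivatives of orders one to three of the second term are $O(K\sum_kr_{k+1}/r_k^2)=O(KD/Q)$. Those of the third term have operator norm $O(\eta/r_D^3)=O(1/Q)$, uniformly in $d$. For large $C_0$, the derivatives of their sum are at most $\min\{\frac12,M\}$. So Assumptions 1 and 2 hold.

The gradient of $f$ vanishes at $(u_{z^*},\eta x_{z^*})$. Indeed, $u_{z^*}$ is the sum of $j_vr_{k(v)+1}$ along the path, and the cutoffs in the third term are constant near this point. This point is therefore $w^*$.

By Markov's inequality, a $T$-round protocol with error $\epsilon$ estimates $x_{z^*}$ to within $\ell\epsilon/\eta$, with failure probability at most $1/\ell$. Fix its seed. We regard it as a protocol in which workers 1 and 2 exchange their messages and simulate everyone else.

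*Step 3: round elimination.* Add idle rounds if necessary so that $T\ge D-1$, and prepend an empty round. The owner of the root is now silent in the first round. We remove one round and one level of the tree while preserving this property.

Suppose worker 2 owns the root pointer $j$. The input of worker 1 consists of independent parts $W_0,\dots,W_{K-1}$, one for each subtree. Its first two messages, jointly denoted $\Lambda$, depend only on these parts. Hence $\sum_kI(W_k;\Lambda)\le2db$. The pointer $j$ is uniform and independent of worker 1's input. By Pinsker's inequality, the law of $(j,W_j,\Lambda)$ is within $\sqrt{db/K}$ in total variation of the product of its marginals.

Given an instance of depth one less, the workers draw $j$ and $\Lambda$ publicly from their marginals and place the instance in subtree $j$. Worker 1 samples its other parts conditionally on $(W_j,\Lambda)$, or arbitrarily if that conditional law is undefined. Worker 2 samples its other parts independently. They run the old protocol from round 2, omitting worker 1's message in that round because it is already public.

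The failure probability grows by at most $\sqrt{db/K}\le1/(\ell D)$. Worker 1 owns the new root and is silent in the new first round. Fixing the random choices makes the protocol deterministic again.

After $D$ such steps, we have a protocol for (6) in dimension $d-1$ with $T'=T+1-D$ rounds. It has accuracy $\ell\epsilon/\eta$ with probability at least $1-2/\ell$.

*Step 4: the quadratic bound.* Two conditionally independent copies of the minimizer are always within distance 2. With probability at least $1-4/\ell$, they are within $2\ell\epsilon/\eta$. By (10) and (15),
$$\Phi_{T'}\ge\ell-\log\ell-\log(1/\eta)-O(1)=(1-o(1))\ell.$$

In dimension $d-1$, the coefficient on the left of (8) is $(d-1)(d+2)/2\ge d^2/2$. So (7) and (8), with $B_t=tdb$, give
$$\Phi_{T'}\le\frac{b\,T'(T'+1)}d+(T'+1)\big(\log(1/\eta)+O(1)\big).$$
If $T'\le\sqrt d$, the last term is $o(\ell)$ by (15). Thus in all cases $T'(T'+1)\ge(1-o(1))d$. In particular $T'\ge1$, so no idle rounds were added. We conclude that
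$$T\ge D+(1-o(1))\sqrt d-2=(1-o(1))\big(\sqrt d+\log\ell\big).\qquad∎$$
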